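# Almost-Linear Hardness of Inferring Regular Expressions from Uniform-Complete Samples, Under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

1. Introductory
2. Building a Uniform-Complete Sample from Two Relations
3. Encoding a SATISFIABILITY Problem in Two Relations
4. Summary

Appendix

References

## ABSTRACT

A sample is uniform-complete if it classifies every binary string of length at most $k$. Angluin's thesis proves that such a sample yields a smallest compatible deterministic automaton in polynomial time. We ask whether it also allows a short regular expression to be found, even very approximately.

Let $N=2^k$. Transcribing the sample gives a compatible expression of length at most $6N$. We show that, under the randomized Exponential Time Hypothesis, the exponent in this bound cannot be improved efficiently even when a very short expression exists. For every $\epsilon>0$, no randomized polynomial-time algorithm distinguishes samples compatible with a star-free expression of length $N^\epsilon$ from samples compatible with no regular expression, and no context-free grammar, of size $N^{1-\epsilon}$. Under the same hypothesis, expression length, grammar size, and the number of transitions of a nondeterministic automaton cannot be approximated within $N^{1-\epsilon}$.

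# CHAPTER 1
# Introductory

## 1.1 Introduction and the Basic Question

Angluin [1976] calls a smallest description compatible with a sample a *good-guess*, and examines two ways of making good-guesses easier to find. For deterministic automata she restricts the sample. If every string up to some length is classified, a procedure of Trakhtenbrot and Barzdin [1973] finds a good-guess in polynomial time. For regular expressions she restricts the form of the guess and leaves the sample arbitrary. Her hard samples for expressions contain a few long strings and say nothing about the rest.

Suppose that we give the seeker of an expression the data that suffice for automata. Suppose also that we ask only for something appreciably shorter than the data.

**The Basic Question:** A sample classifies every string of length at most $k$, and some very short regular expression is known to be compatible with it. Can we efficiently find a compatible expression whose length is at most a fixed power, less than 1, of the size of the sample?

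Under a standard assumption about SATISFIABILITY the answer is no, even if the guess may be a context-free grammar.

## 1.2 Definitions, Notation, Conventions

**Definition:** A *$k$-uniform-complete sample* is a partition $S=\langle S_1,S_0\rangle$ of the binary strings of length at most $k$. We always write $N=2^k$. A description is *compatible* with $S$ if its language contains $S_1$ and is disjoint from $S_0$.

**Definition:** Regular expressions are formed from $0$, $1$, the null string $\Lambda$, and $\emptyset$ by concatenation, $\vee$, and $*$. As in Angluin [1976], *length* counts all symbols except parentheses and concatenation signs. An expression is *star-free* if it contains no $*$.

**Definition:** A *grammar* is a context-free grammar with at most two symbols on the right side of each production. Its *size* is its number of productions.

Any context-free grammar can be put in this form with size linear in its total length. An expression of length $s$ has at most $2s$ subexpressions, and so gives a grammar of size at most $4s$. A nondeterministic automaton with $t\ge1$ transitions gives a grammar of size $O(t)$.

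Every $k$-uniform-complete sample has a compatible expression of length at most $6N-5$, computable in polynomial time. It is obtained recursively in the form $X\vee 0E_0\vee 1E_1$, where $X$ is $\Lambda$ or $\emptyset$.

**Hypothesis (H):** No bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{O(n^{0.9})}$.

The randomized Exponential Time Hypothesis implies (H), by the sparsification lemma of Impagliazzo, Paturi, and Zane [2001].

## 1.3 The Complexity of Finding Short Guesses

**Theorem 1:** Assume (H), and let $0<\epsilon<1/2$. No bounded-error randomized polynomial-time algorithm distinguishes between the following two kinds of uniform-complete sample.

- (a) Some star-free expression of length at most $N^\epsilon$ is compatible with the sample.
- (b) Every compatible regular expression has length greater than $N^{1-\epsilon}$, and every compatible grammar has size greater than $N^{1-\epsilon}$.

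Compatibility can be tested in polynomial time, so this answers the Basic Question.

**Corollary 1.1:** Assume (H), and let $0<\epsilon<1/2$. No randomized polynomial-time algorithm finds, for every sample of kind (a), a compatible expression or grammar of size at most $N^{1-\epsilon}$.

**Corollary 1.2:** Assume (H), and let $0<\epsilon<1$. For uniform-complete samples, none of the following can be approximated within a factor $N^{1-\epsilon}$ in randomized polynomial time:

1. the least length of a compatible regular expression, with or without $*$;
2. the least size of a compatible grammar;
3. the least number of transitions of a compatible nondeterministic automaton.

**Proof:** Use Theorem 1 with $\epsilon/4$. An expression of length $s$ gives an automaton with $O(s^2)$ transitions. Hence each quantity is $O(N^{\epsilon/2})$ in case (a) and $\Omega(N^{1-\epsilon/4})$ in case (b). □

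### Discussion

For arbitrary samples, Pitt and Warmuth [1993] showed that, unless P = NP, one cannot find a compatible automaton or expression of size polynomial in that of the smallest deterministic automaton. Chalermsook, Laekhanukit, and Nanongkai [2014] obtained hardness factors $m^{1-\epsilon}$ for deterministic automata and $m^{1/2-\epsilon}$ for nondeterministic ones, where $m$ is the size of the sample. Their samples are incomplete.

Almost-linear factors for minimizing expressions are known when the input is itself an expression or automaton (Gramlich and Schnitger [2007]; Gruber, Holzer, and Wolfsteiner [2020]). Such an input can be exponentially shorter than a table of its language. Attias, Reyzin, Srebro, and Vardi [2025] prove the hardness of learning expressions from examples and queries under average-case assumptions. Their learner does not have time to read the whole table.

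The closest work concerns finite languages given by truth tables. Following questions of Gramlich and Schnitger, Gruber and Holzer [2007] proved polynomial hardness factors for the states and transitions of nondeterministic automata, assuming P ≠ NP. They reduce from covering a bipartite graph by bicliques. The nearly optimal bound for that problem, due to Chalermsook, Heydrich, Holm, and Karrenbauer [2014], gives the factor $N^{1/2-\epsilon}$ for states.

Counting bicliques cannot go further. Wherever the strings of length $k$ are cut, one side has at most $\sqrt N$ values, so $\sqrt N$ bicliques suffice. Theorem 1 reaches the optimal exponent 1, at the price of an assumption stronger than P ≠ NP. We know of no earlier hardness factor with exponent above $1/2$ for any of the quantities in Corollary 1.2 when the whole table is given.

Chapter 2 turns a pair of binary relations into a sample. Chapter 3 constructs the relations from a formula and completes the proof.

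# CHAPTER 2
# Building a Uniform-Complete Sample from Two Relations

## 2.1 Definitions and Example

Fix $d\ge2$. Let $\Gamma=\{0,1\}^\mu$ and $M=|\Gamma|$. A *word* is an element $w=(w_1,\dots,w_d)$ of $\Gamma^d$. We also regard it as a binary string of length $k=d\mu$, so that $N=M^d$.

**Definition:** A *pair system* consists of two disjoint subsets of $\Gamma\times\Gamma$, the *safe pairs* and the *conflicts*. All other pairs are *neutral*.

**Definition:** Examine the pairs $(w_i,w_j)$, $i<j$, of a word in the lexical order of $(i,j)$. The word is *safe* if all these pairs are safe. Let $L$ consist of the safe words and the words whose first non-safe pair is neutral. The *sample of the system* is the $k$-uniform-complete sample with $S_1=L$.

**Example 1:** Let $d=3$ and write $\Gamma=\{p,q,r,s\}$. Let $(p,q)$ be the only conflict, let pairs of equal symbols be neutral, and let all other pairs be safe. Then $prs$ is a safe word, and $prq\notin L$. The word $ppq$ is in $L$, because a neutral pair precedes its conflicts.

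Letting the first exceptional pair decide is suggested by the lexicographic graph products in the two 2014 papers cited above. In those products the scan continues past equal symbols. Here it continues past safe pairs, which will be far more numerous.

**Definition:** A pair system is *$Q$-covered* if there are sets $Z_1,\dots,Z_Q\subseteq\Gamma$ such that no $Z_h\times Z_h$ contains a conflict and every safe pair lies in some $Z_h\times Z_h$.

**Definition:** A pair system is *$Q$-dispersing* if $A\times B$ contains a conflict whenever $A,B\subseteq\Gamma$ and $|A|,|B|\ge Q$.

Throughout this chapter $Q^{d^2}\le M$, and $M$ is sufficiently large in terms of $d$.

## 2.2 Samples Which Have Short Expressions

**Lemma 2.1:** If the system is $Q$-covered, then $L$ is denoted by a star-free expression of length at most $M^5$.

**Proof:** A *box* is a product of $d$ subsets of $\Gamma$. We use two kinds.

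1. For every $i<j$, choose one of the sets $Z_h$ and require $w_i,w_j\in Z_h$.
2. Choose $i<j$ and a neutral pair, and require $(w_i,w_j)$ to equal that pair. For every earlier index pair $(i',j')$, choose one of the sets $Z_h$ and require $w_{i'},w_{j'}\in Z_h$.

In any word of such a box, the first non-safe pair, if there is one, is not a conflict. So every box is contained in $L$. Conversely, each safe word lies in a box of the first kind, and every other word of $L$ lies in a box of the second kind.

There are at most $d^2M^2Q^{d^2}\le d^2M^3$ boxes. Write each as a concatenation of $d$ unions of elements of $\Gamma$, and take the union of the results. The total length is at most $d^2M^3\cdot dM(\mu+1)\le M^5$. □

## 2.3 Samples Which Have No Small Grammar

An interval of bit positions divides each word into an *inside* and an *outside*. If $A$ is a set of insides and $B$ a set of outsides, then $A\times B$ will denote the set of words obtained by combining them.

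**Lemma 2.2:** Suppose that the system is $Q$-dispersing and $A\times B\subseteq L$. There are lists $A'\subseteq A$ and $B'\subseteq B$, each with at most $M^3$ entries, such that every safe word in $A\times B$ has its inside in $A'$ or its outside in $B'$.

**Proof:** At most two of the $d$ coordinates are cut by the ends of the interval. Divide the safe words of $A\times B$ into at most $M^2$ classes according to the values of these coordinates. Every other coordinate lies wholly inside or wholly outside.

**Claim:** Let $W$ be a subset of a class, with at most $t$ coordinates non-constant on $W$. Then $W$ can be divided into at most $Q^t$ parts, on each of which the inside or the outside is constant.

We use induction on $t$. If all non-constant coordinates lie on one side, one part suffices. Otherwise let $(i,j)$ be the first index pair whose coordinates are both non-constant and lie on opposite sides.

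Suppose that both coordinates take at least $Q$ values on $W$. Then there are $w,w'\in W$ such that $(w_i,w'_j)$ is a conflict. Let $z$ agree with $w$ on the side containing $i$, and with $w'$ on the other side. Then $z\in A\times B\subseteq L$.

In any earlier index pair, either one coordinate is constant on $W$ or both lie on the same side. On that pair, therefore, $z$ agrees with $w$ or with $w'$, and the pair is safe. Thus the first non-safe pair of $z$ is a conflict, contrary to $z\in L$.

So one of the two coordinates takes fewer than $Q$ values. Divide $W$ according to that coordinate and apply the inductive hypothesis. This proves the Claim.

We obtain at most $M^2Q^d\le M^3$ parts in all, and we list the constant inside or outside of each. □

**Lemma 2.3:** If the system is $Q$-dispersing and has at least $M^{d-1}$ safe words, then every grammar compatible with its sample has size at least $M^{d-11}$.

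**Proof:** Take a compatible grammar of size $s$. For a nonterminal $X$ and positions $0\le p\le q\le k$, let $A$ be the set of binary strings of length $q-p$ derivable from $X$. Let $B$ be the set of pairs $(u,v)$ of binary strings, of lengths $p$ and $k-q$, such that $uXv$ is derivable from the start symbol.

Compatibility gives $A\times B\subseteq L$, so Lemma 2.2 supplies two lists for $(X,p,q)$. When $X$ is the start symbol and $(p,q)=(0,k)$, there is only one outside, and we put it on its list.

Take a derivation tree of a safe word. At each nonterminal node, the inside or the outside is on the list for that node's symbol and interval. At the root the outside is listed. Choose a deepest nonterminal node whose outside is listed. All its nonterminal children have listed insides.

The word is therefore determined by the production at this node, at most three positions, and one entry from each of at most three lists. Hence
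$$M^{d-1}\le s\,(k+1)^3M^9.$$
Since $(k+1)^3\le M$, the lemma follows. □

This last count is in the manner of the lower bounds for monotone circuits that use sets without large rectangles; see Gashkov and Sergeev [2012]. Here $L$ may contain very large rectangles, and Lemma 2.2 restricts only the safe words in them.

# CHAPTER 3
# Encoding a SATISFIABILITY Problem in Two Relations

## 3.1 Introduction

A LABEL COVER instance consists of a bipartite multigraph with sides $U$ and $V$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\lambda$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It *satisfies* $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$.

**Theorem 2 (Moshkovitz and Raz [2010]; see also Moshkovitz [2015]):** For each constant $\eta>0$ there is a polynomial-time reduction from 3-CNF formulas $\phi$ with $n$ clauses to LABEL COVER instances with the following properties. The graph has size $n^{1+o(1)}$ and is regular on each side, and the alphabets have constant size. If $\phi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\eta$ of them.

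From this we shall derive:

**Theorem 3:** For each $d\ge2$ there is a randomized algorithm, running in time $2^{O(n^{0.9})}$, which takes a 3-CNF formula $\phi$ with $n$ clauses. It either decides $\phi$ correctly or outputs a pair system and an integer $Q$ with $M=Q^{d^2}=2^{\Theta(n^{13/15})}$. Moreover:

1. If $\phi$ is satisfiable, any system it outputs is $Q$-covered.
2. If $\phi$ is unsatisfiable, then with probability $1-o(1)$ it either decides $\phi$ or outputs a $Q$-dispersing system with at least $M^{d-1}$ safe words.

The dispersing condition says that the non-conflicting pairs contain no large balanced biclique. Khot [2006] proved a polynomial hardness factor for finding such bicliques, and Manurangsi [2017] proved an almost-linear factor under the Small Set Expansion Hypothesis. Those results supply one large biclique in the favorable case. We need a few bicliques that cover all the safe pairs, and the safe pairs must be specified without knowing a satisfying assignment.

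The idea is to pack a labeling into a small number of vectors, each of length $o(n)$. Each symbol of $\Gamma$ carries some assertions about these vectors, and two symbols conflict when their assertions contradict each other in a particular linear way. Large sets of symbols without conflicts will force the existence of a subspace of small codimension, from which a labeling can be recovered.

Several ingredients are borrowed.

- The linear equations for LABEL COVER follow Arora, Babai, Stern, and Sweedyk [1997].
- Randomizing a witness to obtain a cover is the idea of Feige and Kilian [1998].
- Querying a witness made of a few long vectors through linear forms occurs in work on parameterized hardness, such as Lin [2021].
- Lemma 3.2 is the existence of a subspace design in the sense of Guruswami and Xing [2013].
- Drawing the symbols at random follows Berman and Schnitger [1992].

## 3.2 Definitions and the Construction

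All vector spaces are over the two-element field $\mathbb F$. We assume that $n$ is large, since small formulas can be decided directly. Fix the constants
$$C=14d^2,\qquad D=C\,2^{C+5},\qquad \eta=\frac{2^{-C-2}\,4^{-D}}{C+2},$$
and put
$$K=\lceil n^{1/5}\rceil,\quad \ell=\lceil n^{2/3}\rceil,\quad R=K\ell,\quad c=CK,\quad Q=2^{7R},\quad M=Q^{d^2}=2^{CR/2}.$$
Note that $c\ell=CR$ and $c^4=o(R)$.

Apply Theorem 2 with this $\eta$. If one side of the graph has fewer than $n^{0.9}$ vertices, we decide $\phi$ by trying all labelings of that side and testing whether each extends to the other.

Otherwise divide each side into $K$ *blocks*, each containing at most a fraction $2/K$ of that side. By regularity, each block meets at most a fraction $2/K$ of the edges. The letter $a$ will denote a block of $U$, and $b$ a block of $V$. Let
$$X_a=\mathbb F^{\,a\times\Sigma\times\{0,1\}},\qquad X_b=\mathbb F^{\,b\times\Sigma'}.$$
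These spaces have dimension at most $r$, where $r=n^{4/5+o(1)}=o(R)$. Choose independent, uniformly random linear maps $T_a:X_a\to\mathbb F^R$ and $T_b:X_b\to\mathbb F^R$.

Let $G=\mathbb F^R\times\mathbb F^R\times\mathbb F^R$, with the usual dot product. The third component of a vector of $G$ is its *pad*.

**Definition:** A pair $(x,y)\in X_a\times X_b$ is *consistent* if, for every edge $e=(u,v)$ joining $a$ to $b$,
$$\sum_{\tau\in\Sigma'}y(v,\tau)=1,\qquad y(v,\tau)=\sum_{\sigma:\,\pi_e(\sigma)=\tau}\bigl(x(u,\sigma,0)+x(u,\sigma,1)\bigr)\quad\text{for all }\tau.$$

**Definition:** A *test* is an edge $e=(u,v)$ together with a function $\theta:\Sigma\to\{0,1\}$. If $e$ joins $a$ to $b$, then $(x,y)\in X_a\times X_b$ *passes* the test when $x(u,\sigma,\theta(\sigma))=0$ for all $\sigma$.

**Definition:** Let $\alpha$ be a sequence of $R$ tests. Then $\mathrm{Sol}_{ab}(\alpha)$ is the set of vectors $(T_ax,T_by,z)\in G$ in which $z$ is arbitrary, and $(x,y)$ is consistent and passes every test of $\alpha$ whose edge joins $a$ to $b$. This set is empty or an affine subspace. Put
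$$\mathrm{Ref}(\alpha)=\{g\in G\mid \text{for some }a,b,\ \ g\cdot\xi=1\text{ for all }\xi\in\mathrm{Sol}_{ab}(\alpha)\}.$$

**Definition:** A *probe* $\omega=(\alpha;g_1,\dots,g_\ell)$ consists of a sequence $\alpha$ of $R$ tests and $\ell$ vectors of $G$. We write $\mathrm{Span}(\omega)$ for the span of these vectors. In a *random probe*, all edges, functions, and vectors are independent and uniform.

After choosing the maps, draw an independent random probe $\omega_s$, with tests $\alpha_s$, for each of the $M$ symbols $s\in\Gamma$. We specify the two relations as follows.

1. The pair $(s,s')$ is a conflict if $\mathrm{Ref}(\alpha_s)+\mathrm{Span}(\omega_s)$ meets $\mathrm{Span}(\omega_{s'})$.
2. The pair $(s,s')$ is safe if the $2R$ edges in the two probes have distinct endpoints in $U$, and the pads of their $2\ell$ vectors are linearly independent.

If some pair is both safe and a conflict, we declare $\phi$ unsatisfiable. The next lemma shows that this is correct. Otherwise we output the pair system.

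## 3.3 The Satisfiable Case

**Lemma 3.1:** Suppose that $\phi$ is satisfiable. For every choice of maps and probes, there are $Q$ sets $Z\subseteq\Gamma$ such that no $Z\times Z$ contains a conflict and every safe pair lies in some $Z\times Z$.

**Proof:** Let $\lambda$ satisfy all edges. Choose independent uniform bits $j_u$ for $u\in U$, and independent uniform vectors $z_a,z_b\in\mathbb F^R$ for the blocks.

Let $x_a(u,\sigma,j)=1$ exactly when $(\sigma,j)=(\lambda(u),j_u)$, and let $y_b(v,\tau)=1$ exactly when $\tau=\lambda(v)$. Every pair $(x_a,y_b)$ is consistent. Form the $2K$ vectors
$$\xi_a=(T_ax_a,0,z_a),\qquad \xi_b=(0,T_by_b,z_b).$$
Let $Z$ be the set of symbols $s$ such that

- (i) every test $((u,v),\theta)$ of $\alpha_s$ has $\theta(\lambda(u))\ne j_u$, and
- (ii) $\mathrm{Span}(\omega_s)$ is orthogonal to all the $\xi_a$ and $\xi_b$.

Let $s,s'\in Z$. By (i), $\xi_a+\xi_b\in\mathrm{Sol}_{ab}(\alpha_s)$ for all $a,b$. So each element of $\mathrm{Ref}(\alpha_s)$ has product 1 with some $\xi_a+\xi_b$. By (ii), no element of $\mathrm{Span}(\omega_s)+\mathrm{Span}(\omega_{s'})$ does. Hence $(s,s')$ is not a conflict.

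Now fix a safe pair. Its $2R$ endpoints are distinct, so (i) holds for both symbols with probability $2^{-2R}$. Its $2\ell$ pads are linearly independent, so, given the bits $j_u$, (ii) holds for both symbols with probability $2^{-2\ell\cdot2K}=2^{-4R}$. Thus the pair lies in $Z\times Z$ with probability $2^{-6R}$.

Make $Q=2^{7R}$ independent choices of $Z$. A given safe pair is missed by all of them with probability at most $\exp(-2^R)<M^{-2}$. So some choice covers every safe pair. □

## 3.4 The Unsatisfiable Case

**Definition:** The maps are *spread* if, for every subspace $\Pi\subseteq\mathbb F^R$ of dimension at most $c$,
$$\sum_a\dim T_a^{-1}(\Pi)<2c\qquad\text{and}\qquad\sum_b\dim T_b^{-1}(\Pi)<2c.$$

**Lemma 3.2:** The maps are spread with probability $1-o(1)$.

**Proof:** If the first inequality fails, there are $2c$ vectors from the spaces $X_a$, linearly independent within each space, whose images all lie in $\Pi$. There are at most $(K2^r)^{2c}$ choices of these vectors and at most $2^{cR}$ choices of $\Pi$.

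For a fixed choice the images are independent and uniform, so they all lie in $\Pi$ with probability at most $2^{2c(c-R)}$. The product of these three bounds is $2^{c(2\log_2K+2r+2c-R)}=o(1)$. The second inequality is treated in the same way. □

For the rest of this section $\phi$ is unsatisfiable, and the maps are fixed and spread.

**Lemma 3.3:** Let $H\subseteq G$ be a subspace of codimension at most $c$. For a random sequence $\alpha$ of $R$ tests,
$$\Pr[\mathrm{Ref}(\alpha)\cap H=\emptyset]\le2^{4cK^2-CR}.$$

**Proof:** Let $\Pi_1$ and $\Pi_2$ be the projections of $H^\perp$ on the first and second components. Each has dimension at most $c$. Put $Y_a=T_a^{-1}(\Pi_1)$ and $Y_b=T_b^{-1}(\Pi_2)$.

A *strategy* selects a consistent pair in $Y_a\times Y_b$ for every $(a,b)$. It passes a test if the pair selected for the blocks of the tested edge does. Each $Y_a$ and $Y_b$ has dimension less than $2c$, so there are at most $2^{4cK^2}$ strategies. It suffices to prove the following two statements.

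*1. If $\mathrm{Ref}(\alpha)$ misses $H$, some strategy passes all the tests of $\alpha$.*

Fix $a,b$. The set $\mathrm{Sol}_{ab}(\alpha)$ is nonempty, since otherwise $\mathrm{Ref}(\alpha)=G$. Suppose that it misses $H^\perp$. Then the affine subspace $\mathrm{Sol}_{ab}(\alpha)+H^\perp$ does not contain 0, so some $g$ has product 1 with all of its elements. This $g$ is orthogonal to $H^\perp$, and thus lies in $H\cap\mathrm{Ref}(\alpha)$, a contradiction.

So $\mathrm{Sol}_{ab}(\alpha)$ meets $H^\perp$. A vector in the intersection supplies the required pair in $Y_a\times Y_b$.

*2. A fixed strategy passes one random test with probability at most $2^{-C}$.*

For an edge $e=(u,v)$, let $(x,y)$ be the pair selected for its blocks. Say that $\sigma$ is *present at $u$* in $x$ if $x(u,\sigma,0)$ or $x(u,\sigma,1)$ is nonzero. Let $\mathrm{wt}(e)$ be the number of such $\sigma$. A random test on $e$ is passed with probability at most $2^{-\mathrm{wt}(e)}$.

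Call a block *large* if its space $Y$ has dimension greater than $D$. Each side has at most $2c/D$ large blocks. The fraction of edges meeting a large block is therefore at most
$$2\cdot\frac{2c}{D}\cdot\frac2K=2^{-C-2}.$$

Let $\beta$ be the fraction of edges that meet no large block and have $\mathrm{wt}(e)\le C+2$. We bound $\beta$ with a random labeling. Independently for each block, draw a uniform element of its space $Y$. Give each $u$ a uniform label among those present at $u$ in the element drawn for its block. Give each $v$ the first label $\tau$ at which the element drawn for its block has value 1. Use an arbitrary label where there is no candidate.

Consider an edge counted by $\beta$. With probability at least $4^{-D}$, the two elements drawn form the pair selected by the strategy. In that event, consistency shows that $v$ has a candidate, and that its label is the image under $\pi_e$ of some label present at $u$. So the edge is satisfied with probability at least $4^{-D}/(C+2)$. By Theorem 2,
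$$\beta\le\eta\,4^D(C+2)=2^{-C-2}.$$

Every remaining edge has weight greater than $C+2$. The probability of passing is thus at most $3\cdot2^{-C-2}<2^{-C}$. □

To pass from subspaces to arbitrary subsets we use the following fact, which does not depend on our construction. Its proof is in the Appendix.

**Lemma 3.4:** Let $c\ge1$ and $\ell\ge f=12c^3$ be integers. Let $P$ be a subset of a finite vector space $G$ over $\mathbb F$ such that $|P\cap H|\ge2^{-c}|H|$ for every subspace $H$ of codimension at most $c$. Then the span of $\ell$ independent uniform vectors misses $P$ with probability at most $(\ell+2)^f\,2^{-c(\ell-f)}$.

**Lemma 3.5:** For every $P\subseteq G$, at least one of the events
$$\mathrm{Span}(\omega)\cap P=\emptyset,\qquad\qquad \mathrm{Ref}(\alpha)+\mathrm{Span}(\omega)\subseteq P$$
has probability at most $1/M$ for a random probe $\omega=(\alpha;g_1,\dots,g_\ell)$.

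**Proof:** If $P$ meets the hypothesis of Lemma 3.4, the first event has probability at most $2^{-CR+o(R)}\le1/M$.

Otherwise there is a subspace $H$ of codimension at most $c$ with $|P\cap H|<2^{-c}|H|$. Fix an $\alpha$ for which $\mathrm{Ref}(\alpha)$ contains some $h\in H$. The second event then implies
$$\mathrm{Span}(\omega)\cap H\subseteq(P\cap H)+h.$$

Condition on the cosets $g_i+H$. They determine the space of coefficient vectors $(t_i)$ for which $\sum t_ig_i\in H$, and this space has dimension at least $\ell-c$. The sums corresponding to a basis of it are independent and uniform in $H$. So the displayed inclusion has probability at most $2^{-c(\ell-c)}$.

Lemma 3.3 accounts for the other sequences $\alpha$. The second event therefore has probability at most
$$2^{c^2-CR}+2^{4cK^2-CR}=2^{-CR+o(R)}\le1/M.\qquad\square$$

**Lemma 3.6:** With probability $1-o(1)$ over the probes, $A\times B$ contains a conflict whenever $|A|,|B|\ge Q$.

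**Proof:** For each $P\subseteq G$, fix an event of probability at most $1/M$ from Lemma 3.5. The probability that at least $Q$ of the $M$ probes satisfy it is at most $\binom MQM^{-Q}\le1/Q!$. There are at most $2^Q$ sets $P$, since $|G|\le Q$. So with probability $1-o(1)$, each of the fixed events is satisfied by fewer than $Q$ probes.

Suppose that this is so, and that $A\times B$ contains no conflict. Take
$$P=\bigcup_{s\in A}\bigl(\mathrm{Ref}(\alpha_s)+\mathrm{Span}(\omega_s)\bigr).$$
All probes from $B$ satisfy the first event for $P$, and all probes from $A$ satisfy the second. Hence $|B|<Q$ or $|A|<Q$. □

**Lemma 3.7:** With probability $1-o(1)$ there are at least $M^{d-1}$ safe words.

**Proof:** At least $M^d/2$ words consist of $d$ distinct symbols, and each is safe with the same probability $p$. By regularity, the endpoints in $U$ of the tested edges are independent and uniform. Since $|U|\ge n^{0.9}$, we have $dR/|U|\to0$, and so
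$$p\ge\Bigl(1-\frac{dR}{|U|}\Bigr)^{dR}\bigl(1-2^{d\ell-R}\bigr)\ge2^{-R}.$$

Two such words are safe independently unless they share a symbol. At most a fraction $d^2/M$ of the pairs of such words share one. So the fraction of these words that are safe has variance at most $d^2/M$.

By Chebyshev's inequality, that fraction is at least $p/2$ except with probability $4d^22^{2R}/M=o(1)$. There are then at least $2^{-R-2}M^d\ge M^{d-1}$ safe words. □

## 3.5 Analysis

The spaces $G$, $X_a$, and $X_b$ have $2^{O(R)}$ elements, as does $\Gamma$. Both relations can therefore be computed by enumeration in time $2^{O(R)}$, where $R=\Theta(n^{13/15})$. Lemma 3.1 gives part 1 of Theorem 3, and Lemmas 3.2, 3.6, and 3.7 give part 2. This proves Theorem 3. □

**Proof of Theorem 1:** Choose an integer $d\ge12/\epsilon$ and run the algorithm of Theorem 3 on $\phi$. If it outputs a pair system, write out the sample of that system. This takes time $2^{O(R)}$, since $N=M^d$.

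If $\phi$ is satisfiable, Lemma 2.1 gives a compatible star-free expression of length at most $M^5\le N^\epsilon$. The sample is then of kind (a).

If $\phi$ is unsatisfiable, then with probability $1-o(1)$ either $\phi$ has been decided or Lemma 2.3 applies. In the latter case every compatible grammar has size at least $M^{d-11}$, and every compatible expression has length at least
$$M^{d-11}/4>M^{d-12}\ge N^{1-\epsilon}.$$
The sample is then of kind (b).

A polynomial-time algorithm distinguishing the two kinds would thus decide $\phi$ with bounded error in time $2^{O(n^{0.9})}$, contrary to (H). □

### Notes

1. The same proof excludes running time $N^{O((\log N)^{1/26})}$ under (H), because $R^{27/26}=O(n^{0.9})$.
2. Angluin observes that her algorithm for automata can be made to run in polynomial time when a uniform-complete sample is presented by its positive part alone. Theorem 1 holds for that presentation too, since it can be computed from the full sample.

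# CHAPTER 4
# Summary

Uniform-complete samples permit exact minimization of deterministic automata. We have shown that, under Hypothesis (H), they do not permit the efficient construction of a regular expression or grammar of size $N^{1-\epsilon}$, even when a star-free expression of length $N^\epsilon$ exists. Length $6N$ is always attainable, so the exponent is optimal.

Chapter 2 reduces the question to two properties of a pair of relations, and Chapter 3 constructs such relations from a formula. That construction is randomized and takes more than polynomial time. We have not shown that the same gap follows from P ≠ NP alone, and we leave this open.

# APPENDIX

We prove Lemma 3.4. The argument records a few of the random vectors and confines the others to a small set, as in Kleitman and Winston [1982]. Enlarging a set until it is nearly invariant under many translations is a device from additive combinatorics; see Sanders [2010]. We begin with a standard packing argument.

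**Lemma A1:** If a set $\Omega$ spans a finite space $H'$ over $\mathbb F$ and $|\Omega|\ge2^{-c}|H'|$, then every element of $H'$ is a sum of at most $3c+2$ elements of $\Omega$.

**Proof:** Take a shortest representation of an element as a sum of elements of $\Omega$. No sub-sum of three or more terms equals a sum of two elements of $\Omega$.

Suppose that there are at least $3c+3$ terms. Choose $c+1$ disjoint triples of terms, and form the $2^{c+1}$ sums of unions of these triples. Any two of them differ by a sub-sum of at least three terms. So the translates of $\Omega$ by these sums are disjoint, and $2^{c+1}|\Omega|\le|H'|$, a contradiction. □

**Proof of Lemma 3.4:** Let $\gamma=1/(3c+2)$. Suppose that the span of $g_1,\dots,g_\ell$ misses $P$. The procedure below maintains a subspace $H$ and a set $B\subseteq H$, initially $G$ and $P$. At each stage put
$$p=\frac{|B|}{|H|},\qquad\Delta(g)=\frac{|(B+g)\setminus B|}{|H|},\qquad\Omega=\{g\in H\mid\Delta(g)<\gamma p(1-p)\}.$$

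**Procedure:** Repeatedly execute the first applicable rule.

1. If $H$ has codimension at least $c$, output $H$ and halt.
2. If $1-p\le2^{-c}$, output $H\setminus B$ and halt.
3. If some $g_i\notin\Omega$, record the least such $i$ and replace $B$ by $B\cup(B+g_i)$.
4. If $|\Omega|\le2^{-c}|H|$, output $\Omega$ and halt.
5. Record the mark $\#$, replace $H$ by the span of $\Omega$, and then replace $B$ by $P\cap H$.

At all times $H$ contains every $g_i$, while $B$ contains $P\cap H$ and misses the span of the $g_i$. Any output therefore contains every $g_i$, and it has at most $2^{-c}|G|$ elements. Whenever rules 1 and 2 do not apply, the hypothesis on $P$ gives $2^{-c}\le p<1-2^{-c}$.

*Rule 5 makes $H$ strictly smaller.* We have $\Delta(g+g')\le\Delta(g)+\Delta(g')$. By Lemma A1, every element $g$ of the span of $\Omega$ therefore has $\Delta(g)<p(1-p)$. But the average of $\Delta$ over $H$ is exactly $p(1-p)$, so that span is not $H$.

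*Rule 3 is applied at most $2c/\gamma$ times for each $H$.* Each application increases $p$ by at least $\gamma p(1-p)$. Unless it makes $p=1$, which ends the procedure, it multiplies $p/(1-p)$ by at least
$$\frac{1+\gamma(1-p)}{1-\gamma p}\ge1+\gamma.$$
The ratio $p/(1-p)$ lies strictly between $2^{-c}$ and $2^c$ whenever the rule applies, and $(1+\gamma)^{1/\gamma}\ge2$. This gives the stated bound.

At most $c$ of the successive spaces $H$ have codimension less than $c$. So the procedure halts, and its record has length at most
$$c\bigl(2c(3c+2)+1\bigr)\le f.$$
There are at most $(\ell+2)^f$ possible records.

A record, together with the vectors whose indices it names, determines all the successive values of $H$ and $B$. It also determines the output, which comes from rule 1 or 2 if one of them applies at the last stage, and otherwise from rule 4.

Fix a record and condition on the vectors it names. At least $\ell-f$ other vectors remain independent and uniform. For the procedure to produce this record, they must all lie in one determined set of at most $2^{-c}|G|$ elements. This has probability at most $2^{-c(\ell-f)}$. Summing over the records proves the lemma. □
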